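# Limits of Prioritized Collision Avoidance from Speed Bounds in a Square: The Exact Clearance Exponent and a Quasi-polynomial Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dSLAP framework of Yuan and Zhu, a robot avoids the robots of higher priority knowing only their delayed positions and speed bounds. We determine how small a robot's footprint (its radius plus its travel per update) must be for this information to certify safety for all time. The workspace is a square of side $L$ with the maximum norm. Safety is required against all collision-free motions of the higher-priority robots that obey their speed bounds, including motions that end in retrieval. For a robot with a small relative speed advantage $\varepsilon$ over $N$ others, the critical footprint is $(\Theta(\varepsilon))^{1+\lfloor\log_2N\rfloor}L$, with absolute constants. The impossibility holds for all dynamics and policies. The matching policy is for a fully actuated robot with small disturbances that starts at distance of order $L$ from the others and from the boundary. For $n$ robots whose speed bounds lie within a fixed ratio, the speed bounds must strictly increase along the priority order, and the critical footprint is $n^{-\Theta(\log n)}L$.

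## I. Introduction

Prioritized planning [2] reduces multi-robot planning to a sequence of single-robot problems. The classical version passes complete trajectories down the priority order, and its incompleteness is well studied [3], [4]. A robot that is still learning its dynamics cannot promise a trajectory. In dSLAP [1], each robot therefore broadcasts a box determined by its position and its speed bound, and lower-priority robots treat these boxes as moving obstacles.

The all-time safety theorem of [1] requires an update period that shrinks geometrically with the number of iterations. It is natural to hope that a better planner would give safety on long missions, for any fleet of moderate density. We show that the broadcast information rules this out.

The underlying problem is the evasion of many slightly slower pursuers. Chernous'ko [5] and Abrahamsen et al. [6] show that evasion is possible, using one length scale per pursuer. On the $K\times K$ grid, Balister et al. [7] halve the number of nearby pursuers at each scale and prove that a very fast evader escapes $\exp(\Omega(\log K/\log\log K))$ of them. The closest work is by Gillott [8]. He proves that for speed ratio two the number of pursuers needed is between $\Omega(K^{0.03})$ and $O(K^{0.999})$, and notes that the arguments adapt to other speeds. These bounds do not determine the dependence on the speed advantage. That dependence is decisive in a fleet, because $n$ robots with a bounded range of speeds have advantages of order $1/n$ over one another.

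**Contribution statement.** In the model of Section II, we prove the following.

- If $2^{q-1}$ higher-priority robots are within a fraction $\varepsilon\le1/13$ of a robot's speed, then safety requires a footprint below $2(2\varepsilon)^qL$ (Theorem III.1).
- If fewer than $2^q$ robots have higher priority and all are slower by a fraction $\varepsilon$, then a footprint of $(\varepsilon/200)^q\lambda/100$ suffices (Theorem III.2). Here the robot is fully actuated, its disturbance is small, and $\lambda$ is the margin of its mission. The exponent of $\varepsilon$ is thus exact for every number of robots.
- For a fleet with a fixed speed ratio, a footprint of $n^{-(1/4-o(1))\log_2n}L$ is necessary. One of $n^{-(1+o(1))\log_2n}L$ is sufficient for such robots when $\lambda\ge Ln^{-O(1)}$ (Theorem III.3).

**Distinction statement.** Halving across scales comes from [7]. From [8] we take product formations, shadowing at reduced speed, and running along one axis while fleeing a majority along the other. Two new ingredients make the exponents meet. The pursuers squeeze along alternating axes and stop at exact crossings, so each factor $\varepsilon$ costs them a single halving. The evader switches between two recursions according to the position of the pursuers' median, so each halving costs it a single factor $\varepsilon$.

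*Notations.* Unless stated otherwise, $\|\cdot\|$ is the maximum norm. Subscripts $a\in\{1,2\}$ denote coordinates, and superscript $[i]$ refers to robot $i$.

## II. Problem Formulation

*Mobile multi-robot system.* Robots $1,\dots,n$ move in $\mathcal X=[0,L]^2$, and a smaller index means a higher priority. Robot $i$ has arbitrary dynamics, and its position satisfies $\|\dot x^{[i]}\|\le m^{[i]}$. Two robots collide if their distance is at most $2\zeta$, where $\zeta>0$. The initial positions are collision-free.

Iterations last time $\xi>0$. In [1], the policy computed in iteration $k$ is executed in iteration $k+1$. We assume this pattern throughout.

**Assumption II.1** *(Delayed information).* For each integer $k\ge0$, the motion of robot $i$ on $[0,(k+2)\xi]$ depends on the other robots only through the motion of the robots $j<i$ on $[0,k\xi]$. ∎

The *footprint* of robot $i$ is
$$\Delta^{[i]}\triangleq\zeta+m^{[i]}\xi .$$
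The box broadcast in [1] has radius $2\Delta^{[i]}$ plus discretization terms.

*Safety.* A *traffic* for robot $i$ is a motion of the robots $j<i$ from their initial positions that stays in $\mathcal X$, obeys their speed bounds, and has no collision among them. Any of them may be retrieved, that is, removed, at any time. Retrieval occurs at the goals in the simulations of [1], and goals are not broadcast.

A policy of robot $i$ is *priority-safe* if, for every traffic, robot $i$ stays in $\mathcal X$ and avoids the traffic for all $t\ge0$. Disturbances, noise and random seeds are fixed, and the traffic may depend on them.

The positive results use one more assumption, with parameters $\varepsilon\in(0,1]$ and $\lambda>0$.

**Assumption II.2.**

**(A1)** *(Actuation).* Robot $i$ observes its own position and obeys $\dot x^{[i]}=u^{[i]}+g^{[i]}$. Any input with $\|u^{[i]}\|\le(1-\varepsilon/4)m^{[i]}$ is allowed. The unknown disturbance satisfies $\|g^{[i]}\|\le\varepsilon m^{[i]}/4$.

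**(A2)** *(Mission).* Robot $i$ starts at distance at least $\lambda$ from each robot $j<i$. It has a reference path $y^{[i]}$ that starts at $x^{[i]}(0)$, has speed at most $m^{[i]}/4$, and stays in $\mathcal X$ at distance at least $\lambda$ from the boundary. ∎

A robot that stays closer than $\lambda$ to $y^{[i]}$ avoids all static obstacles that are $\lambda$ away from the path. It also reaches any goal region containing the $\lambda$-ball around the end of the path.

*Problem statement.* We seek the largest footprint for which priority-safe policies exist.

## III. Limits of Prioritized Collision Avoidance

### A. Recursive evasion

We first describe the planner that attains the limit. A planning point $\hat x$ moves with velocities in $\{\pm1\}^2$, called *directions*. Obstacles $p_j$ have speed at most $1-\alpha$, where $\alpha\in(0,1)$. Their offsets are $z_j\triangleq p_j-\hat x$.

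Given $r_0>0$, define for all integers $l$
$$r_l\triangleq(100/\alpha)^lr_0,\qquad T_l\triangleq11r_{l-1}/\alpha .$$
Then
$$T_l+r_{l-1}\le0.12\,r_l,\qquad 2T_l+4r_{l-1}\le r_l. \tag{1}$$

A set $A$ of obstacles has property $\mathsf P_l$, with *witness* $(a,\tau)\in\{1,2\}\times\{\pm1\}$, if fewer than $2^{l-1}$ of its members satisfy
$$\|z_j\|\le r_l\quad\text{and}\quad\tau z_{j,a}>-4r_{l-1}.$$
The set is *$l$-clear* if it has $\mathsf P_{l'}$ for all $0\le l'\le l$. Subsets inherit these properties.

Procedure $\mathsf{Run}(q,A,\sigma,T)$ moves $\hat x$ mostly in direction $\sigma$, for a time of about $T$, while avoiding a set $A$ with $|A|<2^q$. Within it, $\mathsf{Call}(l,\sigma',T')$ stands for $\mathsf{Run}(l,A',\sigma',T')$, where
$$A'\triangleq\{j\in A:\ \|z_j\|\le2T'+4r_l,\ \ \sigma'_az_{j,a}>-4r_l\text{ for }a=1,2\}$$
is evaluated when the call starts.

Put $s\triangleq r_{q-1}$ and $w\triangleq r_{q-2}$. The *median* $c$ has as its entry $c_a$ the $\lceil|A|/2\rceil$-th smallest current value of $z_{j,a}$, $j\in A$. A sign $\tau$ is *good* if both of the following hold:

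- **(G1)** fewer than $2^{q-2}$ members of $A$ satisfy $\|z_j\|\le s$ and $\tau z_{j,2}>-4w$;
- **(G2)** fewer than $2^{q-2}$ members of $A$ satisfy $\|z_j\|\le2s$ and $\tau z_{j,2}\ge4w$.

Algorithm 1 is written for $\sigma=(1,1)$. The other directions follow by reflection. The time elapsed since its start is denoted by $t$.

> **Algorithm 1: $\mathsf{Run}(q,A,(1,1),T)$**
>
> 1. If $A=\emptyset$, move in direction $(1,1)$ for time $T$ and return. If $|A|<2^{q-1}$, execute $\mathsf{Run}(q-1,A,(1,1),T)$ and return.
> 2. If $\|c\|<4s$, take a witness $(a,\tau)$ of $\mathsf P_q$ and a direction $\sigma'$ with $\sigma'_a=\tau$. Execute $\mathsf{Call}(q-1,\sigma',T_q)$.
> 3. Name the axes so that $\mathsf P_{q-1}$ has a witness on axis 2. While $\min_ac_a>5s$ and $t<T$, choose a good sign $\tau$, preferring $+1$, and execute $\mathsf{Call}(q-2,(1,\tau),T_{q-1})$. After the loop, return if $t\ge T$.
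> 4. If $\min_ac_a>-4s$, let $\sigma'$ equal $+1$ on one axis attaining the minimum and $-1$ on the other axis. Execute $\mathsf{Call}(q-1,\sigma',T_q)$.
> 5. Execute $\mathsf{Call}(q-1,(1,1),\max\{T_q,T-t\})$ and return.

While the median is far ahead, half of $A$ is out of reach, and line 3 flees from half of the rest. This gives two halvings for two scales. Once the median is close, lines 4 and 5 put it behind, which gives one halving for one scale.

### B. Performance guarantees

**Theorem III.1** *(Impossibility).* Let $q\ge1$ and $0\le\varepsilon\le1/13$. Suppose at least $2^{q-1}$ robots $j<i$ have $m^{[j]}\ge(1-\varepsilon)m^{[i]}$. If
$$\Delta^{[i]}\ge2(2\varepsilon)^qL,$$
then robot $i$ has no priority-safe policy. Against each policy, some traffic forces a collision or an exit from $\mathcal X$ by time $6L/m^{[i]}+\xi$. ∎

**Theorem III.2** *(All-time safety).* Suppose $i\le2^q$, robot $i$ satisfies Assumption II.2, and $m^{[j]}\le(1-\varepsilon)m^{[i]}$ for all $j<i$. If
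$$\Delta^{[i]}\le(\varepsilon/200)^q\lambda/100,$$
then robot $i$ has a priority-safe policy. Its input is constant on each iteration, and $\|x^{[i]}(t)-y^{[i]}(t)\|<\lambda$ for all $t$. ∎

If $N=i-1\ge1$ robots all have speed bound $(1-\varepsilon)m^{[i]}$ with $0<\varepsilon\le1/13$, both theorems apply with $q=1+\lfloor\log_2N\rfloor$. For $\lambda$ of order $L$, they determine the critical footprint as $(\Theta(\varepsilon))^qL$.

**Theorem III.3** *(Fleets).* Let $n\ge2$, $R>1$, and $m\le m^{[i]}\le Rm$ for all $i$. Put $\delta\triangleq\ln R$, $Q\triangleq\lceil\log_2n\rceil$ and $\Delta\triangleq\zeta+m\xi$.

(i) If every robot has a priority-safe policy, then $m^{[1]}<\dots<m^{[n]}$. Moreover,
$$\Delta<2\left(\frac{2^{q+1}\delta}{n}\right)^qL$$
for every $q\in\{1,\dots,Q\}$ with $2^q\delta\le n/13$.

(ii) Suppose $\delta\le n$, $m^{[i]}=R^{i/n}m$, and every robot satisfies Assumption II.2 with $\varepsilon=\delta/(2n)$. If
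$$R\Delta\le\left(\frac{\delta}{400n}\right)^Q\frac{\lambda}{100},$$
then every robot has a priority-safe policy that keeps it closer than $\lambda$ to its reference. ∎

For fixed $R$, take $q=\lfloor\frac12\log_2n\rfloor$ in (i), and let $\lambda\ge Ln^{-O(1)}$ in (ii). The critical footprint then lies between
$$n^{-(1+o(1))\log_2n}L\qquad\text{and}\qquad n^{-(1/4-o(1))\log_2n}L .$$
For fixed $n$ and $\lambda/L$, and $R\to1$, take $q=Q$. The critical footprint is then of exact order $(R-1)^{\lceil\log_2n\rceil}L$.

The superpolynomial barrier also appears in the Euclidean norm, if the traffic may overlap.

**Proposition III.4.** Let $\mathcal X\subset\mathbb R^d$ be compact and convex with diameter $L$. Measure speeds and collisions in the Euclidean norm, and allow collisions within the traffic. Put $b\triangleq5^d$ and let $0<\varepsilon\le1/2$. If robot $i$ has a priority-safe policy and at least $b^q$ robots $j<i$ have $m^{[j]}\ge(1-\varepsilon)m^{[i]}$, then
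$$2\zeta<(4b\varepsilon)^qL.$$
For fixed $d$ and $R$, a priority-safe fleet therefore needs $\zeta\le n^{-\Omega(\log n)}L$. ∎

### C. Discussion

*(Relation to dSLAP).* The all-time theorem of [1] assumes that no robot travels more than one cell of the final grid per iteration. The cell width halves in each iteration, so no robot travels more than two cells of the initial grid before the algorithm terminates. This is consistent with Theorem III.1. With equal speed bounds, a guarantee against all traffic cannot last for time $6L/m+\xi$, however fine the grid and however accurate the learned model.

*(Density and update rate).* About $(L/2\zeta)^2$ robots fit in $\mathcal X$, but for fixed $R$ at most $2^{O(\sqrt{\log(L/\Delta)})}$ can be priority-safe. Since $\Delta\ge m\xi$, arbitrarily small robots still need $n^{\Omega(\log n)}$ updates in the time $L/m$.

*(Examples).* Consider eight robots in a 100 m square, as in [1]. If their speed bounds are within a ratio of $1.05$, Theorem III.3(i) with $q=3$ requires $\Delta<0.19$ m. For $n=1024$, $R=2$ and $L=1$ km, the choice $q=5$ requires $\Delta<0.31$ mm.

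*(Scope).* The impossibility concerns worst-case guarantees for a robot that remains in the workspace. It does not predict collisions when the other robots simply head for their goals. It does not apply to protocols in which higher-priority robots yield or publish their plans.

## IV. Proof

The proofs are organized as follows.

1. Section IV-A separates moving points on a line without losing their coverage.
2. Section IV-B uses this to build the traffic for Theorem III.1.
3. Section IV-C analyzes Algorithm 1.
4. Section IV-D adds delay, disturbances and tracking to prove Theorem III.2.
5. Sections IV-E and IV-F prove Theorem III.3 and Proposition III.4.

### A. Separating points on a line

**Lemma IV.1.** Let $M$ points move on $\mathbb R$ with speed at most $v$, and let $3\zeta(M-1)\le L$. There are points $b_1,\dots,b_M\in[0,L]$, depending only on the current positions, such that:

- each has speed at most $v$;
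- $b_{l+1}-b_l\ge3\zeta$ for all $l$;
- the projection of each original point onto $[0,L]$ is within $3\zeta/2$ of some $b_l$.

**Proof:** Sort the projections as $f_1\le\dots\le f_M$. Define
$$f'_1=f_1,\qquad f'_l=\max\{f_l,f'_{l-1}+3\zeta\},\qquad b_l=\min\{f'_l,\,L-3\zeta(M-l)\}.$$
Projection, sorting, maxima and minima preserve the speed bound. The range and the gaps follow from the definition.

Fix $l$. Since $b_M\ge f_l$, there is a least $u$ with $b_u\ge f_l$. Suppose $b_u>f_l$. Then $u>1$, because $b_1\le f_1$. Thus $b_{u-1}<f_l<b_u$, and it suffices to show $b_u\le b_{u-1}+3\zeta$.

This is immediate if $b_{u-1}=L-3\zeta(M-u+1)$. Otherwise $f_{u-1}\le f'_{u-1}=b_{u-1}<f_l$, so $l\ge u$. Then $f_u\le f_l<b_u\le f'_u$, which forces $f'_u=f'_{u-1}+3\zeta$. Hence $b_u\le b_{u-1}+3\zeta$. ∎

### B. Proof of Theorem III.1

Put $v\triangleq(1-\varepsilon)m^{[i]}$, $\kappa\triangleq\varepsilon/(1-\varepsilon)\le1/12$ and $d_l\triangleq\kappa^lL$. The hypothesis gives
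$$d_q\le\zeta/2+v\xi. \tag{2}$$
Replace $q$ by the least positive integer satisfying (2). If $q\ge2$, then $\zeta<2d_{q-1}$, so $3\zeta\,2^{q-1}<6(2\kappa)^{q-1}L\le L$. In all cases,
$$3\zeta(2^{q-1}-1)\le L. \tag{3}$$
Keep $2^{q-1}$ robots that can move at speed $v$, and retrieve the other robots $j<i$ at once.

Let the *target* $e(t)$ be the projection of $x^{[i]}(t+\xi)$ onto $\mathcal X$. By Assumption II.1, the traffic on $[0,k\xi]$ determines $e$ on $[0,(k+1)\xi]$. The traffic constructed below depends, up to time $t$, only on $e$ up to time $t$. It is therefore well defined, iteration by iteration.

*Step 1: Formation.* On each axis $a$, place one *marker* at each signed sum $\sum\pm d_l$, taken over $l\in\{1,\dots,q-1\}$ with $l\equiv a\pmod2$. An empty sum gives one marker at $0$. The numbers of markers satisfy $M_1M_2=2^{q-1}$.

Markers will move with speed at most $v$. Apply Lemma IV.1 on each axis, as (3) permits, and place the robots on the product of the two resulting sets. These robots stay in $\mathcal X$, have speed at most $v$, and remain at least $3\zeta$ apart.

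The initial formation can be reached without collision. Given a collision-free configuration, rank the robots by $0,1,\dots$ along each axis, breaking ties arbitrarily. Move each robot linearly to $3\zeta$ times its pair of ranks, which lies in $\mathcal X$ by (3). A pair separated by more than $2\zeta$ on some axis remains so on that axis.

Any two such rank configurations are joined, up to relabeling, by vertical moves, during which the first coordinates stay $3\zeta$ apart. Reversing the first move for the formation completes the path. The three moves take time at most $3L/v$.

*Step 2: Alignment.* Initially all markers are *active*, and their center on axis $a$ is $o_a=0$. To *shadow* on axis $a$ is to move its active markers with velocity $(1-\varepsilon)\dot e_a$. Over time $t$, this increases $|o_a-e_a|$ by at most $\varepsilon m^{[i]}t=\kappa vt$.

Translate the markers of axis 1 at velocity $v$ until $o_1=e_1$. Then translate those of axis 2 until $o_2=e_2$, while shadowing on axis 1. Each sweep ends within time $L/v$, by the intermediate value theorem. Afterwards $o_2=e_2$ and $|o_1-e_1|\le d_1$.

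*Step 3: Alternating squeezes.* For $l=1,\dots,q-1$, let $a\equiv l\pmod2$ and let $a'$ be the other axis. We maintain that before stage $l$,
$$|o_a-e_a|\le d_l,\qquad o_{a'}=e_{a'}. \tag{4}$$

The active markers of axis $a$ form two equal groups with centers $o_a\pm d_l$. By (4), $e_a$ lies between these centers. Move the groups toward each other at speed $v$, while shadowing on axis $a'$.

Within time $d_l/v$, one of the two centers equals $e_a$. End the stage at the first such time. Keep that group active and stop the other one. Now $o_a=e_a$ and $|o_{a'}-e_{a'}|\le\kappa d_l=d_{l+1}$, which is (4) for the next stage.

*Step 4: Collision.* At the time $t^*$ when the stages end, one active marker remains on each axis, within $d_q$ of $e_a(t^*)$. Move it toward $e_a(t^*)$ for time $\xi$, stopping on arrival. By (2), it ends within $\zeta/2$ of $e_a(t^*)$.

Lemma IV.1 then gives a robot within $\zeta/2+3\zeta/2=2\zeta$ of $e(t^*)$ at time $t^*+\xi$. Either $x^{[i]}(t^*+\xi)=e(t^*)$ and there is a collision, or robot $i$ has left $\mathcal X$. Finally,
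$$t^*\le\Big(5+\sum_{l\ge1}\kappa^l\Big)L/v\le6L/m^{[i]}. \qquad∎$$

### C. Analysis of the recursion

**Lemma IV.2.** Let $q\ge-1$ and $T>0$, and let $A$ be $q$-clear with $|A|<2^q$. Then $\mathsf{Run}(q,A,\sigma,T)$ is well defined, and for all obstacle motions:

(a) it lasts between $T$ and $T+r_q$;

(b) its direction differs from $\sigma$ for a total time of at most $2^{-q}|A|r_q$;

(c) $A$ is $q$-clear when it ends;

(d) $\|z_j\|\ge r_0$ throughout, for all $j\in A$.

**Proof:** We use induction on $q$. The case $A=\emptyset$ is trivial and covers $q\le0$. If $|A|<2^{q-1}$, then $\mathsf P_q$ always holds and the claim follows from level $q-1$. So assume $q\ge1$, $2^{q-1}\le|A|<2^q$ and $\sigma=(1,1)$.

*Step 1: Effect of a call.* Say that $\mathsf{Call}(l,\sigma',T')$, with $l<q$, is *valid* if $A$ is $l$-clear and $|A'|<2^l$. The induction hypothesis applies to a valid call.

By (b), during any part of the call of length $t'$, the quantity $\sigma'_a\hat x_a$ grows by at least $t'-2r_l$. So for every obstacle and both axes,
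$$\sigma'_az_{j,a}\ \text{ grows by at most }\ 2r_l-\alpha t'. \tag{5}$$
In particular,
$$\text{if }T'\ge T_{l+1},\text{ the whole call decreases each }\sigma'_az_{j,a}\text{ by at least }9r_l. \tag{6}$$

A member of $A\setminus A'$ keeps $\|z_j\|\ge2r_l$ during the call. If it starts with $\sigma'_az_{j,a}\le-4r_l$, this follows from (5). If it starts with $\|z_j\|>2T'+4r_l$, it follows from (a), since offsets have speed at most 2.

Hence a valid call leaves all of $A$ $l$-clear. If $l\ge0$, it also keeps (d) for all of $A$.

*Step 2: The median.* Fewer than $2^{q-1}$ of the values $z_{j,a}$ lie strictly on either side of $c_a$. A bound on the increments of all $z_{j,a}$ also bounds the increment of $c_a$, so (6) applies to $c$.

If $\sigma'_ac_a\le-4s$ for some $a$, then fewer than $2^{q-1}$ members have $\sigma'_az_{j,a}>-4s$. In that case $\mathsf P_q$ holds. If $A$ is also $(q-1)$-clear, every call at level $q-1$ in direction $\sigma'$ is valid.

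We show that all calls are valid, and that after line 2 and after each later call,
$$A\text{ is }(q-1)\text{-clear}\quad\text{and}\quad\|c\|\ge4s. \tag{7}$$
By the preceding paragraph, (7) implies (c).

*Step 3: Line 2.* If the line is skipped, (7) already holds. Otherwise the call is valid by $\mathsf P_q$ and (1). By (6), it ends with $\sigma'_ac_a\le4s-9s$, so (7) holds.

*Step 4: Line 3.* Refer to each call in the loop as a *round*. Let $n_p$ be the number of members of $A$ with $\|z_j\|\le2s$ at the start of round $p$. Since $c_1>5s$ at that time, $n_p<2^{q-1}$.

Condition (G1) says that $(2,\tau)$ is a witness of $\mathsf P_{q-1}$. Some $\tau$ satisfies it before the first round, and we check below that this persists.

Suppose that this $\tau$ violates (G2). Then at least $2^{q-2}$ of the $n_p$ members have $\tau z_{j,2}\ge4w$. The remaining ones number fewer than $2^{q-2}$, and they are exactly those with $-\tau z_{j,2}>-4w$. They include every member counted in (G1) or (G2) for $-\tau$. So a good sign always exists.

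With a good sign $\tau$, the round is valid by (G1) and (1). It lasts at most $T_{q-1}+w$, so by (1) each offset changes by at most $s$. Thus $\min_ac_a>4s$ throughout the round.

Consider a member with $\|z_j\|\le s$ and $\tau z_{j,2}>-4w$ at the end of the round. At the start it had $\|z_j\|\le2s$ and, by (6), $\tau z_{j,2}>5w$. So (G2) at the start implies (G1) at the end. The round also leaves $A$ $(q-2)$-clear, and (7) follows.

For $q\ge2$, Step 1 gives (d) during the round. For $q=1$, the only offset is $c$, and its norm stays above $4s=4r_0$.

*Step 5: Lines 4 and 5.* If line 4 is executed, then $-4s<\min_ac_a\le5s$. By (7), the entry of $c$ on the other axis is at least $4s$, so the call is valid. By (6), it ends with $\min_ac_a\le-4s$.

Hence line 5 always starts with $\min_ac_a\le-4s$, and its call is valid. That call decreases both entries of $c$. This proves (7), and with it (c) and (d).

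*Step 6: Duration.* The procedure does not return before time $T$. Lines 2 and 3 end by time $T+T_q+s$. If the later lines are reached, they start before $T$ and end by $T+2(T_q+s)\le T+r_q$. This proves (a).

*Step 7: Deviation.* Every round decreases every $z_{j,1}$ by at least $9w$. A given member is therefore counted in at most $4s/(9w)+1\le s/(2w)$ of the numbers $n_p$, so
$$\sum_pn_p\le2^qs/(2w).$$

We claim that round $p$ deviates from direction $(1,1)$ for time at most $2^{2-q}n_p(T_{q-1}+w)$. If $\tau=+1$, this follows from (b) at level $q-2$, since $|A'|\le n_p$. If $\tau=-1$, then $+1$ was not good, so $n_p\ge2^{q-2}$ and the bound covers the entire round.

Summing over rounds, line 3 deviates for time at most
$$2(T_{q-1}+w)s/w=2(T_q+s)\le0.24\,r_q.$$
Lines 2 and 4 together last at most $0.24\,r_q$. Line 5 deviates for time at most $s\le0.01\,r_q$. The total is below $r_q/2\le2^{-q}|A|r_q$, which proves (b). ∎

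### D. Proof of Theorem III.2

Choose the time unit so that $(1-\varepsilon/2)m^{[i]}=1$, and put $\alpha\triangleq\varepsilon/2$. The robots $j<i$ then have speed at most $1-\alpha$, and $y^{[i]}$ has speed at most $1/2$. Set $r_q\triangleq\lambda/12$, so that
$$r_0=(\varepsilon/200)^q\lambda/12>5\Delta^{[i]}. \tag{8}$$

*Step 1: Delayed obstacles.* For $j<i$, set $p_j(k\xi)\triangleq x^{[j]}(\max\{k-2,0\}\xi)$ and interpolate linearly. Treat a retrieved robot as resting at its last sample. Each $p_j$ has speed at most $1-\alpha$. While robot $j$ is present,
$$\|p_j(t)-x^{[j]}(t)\|\le3m^{[i]}\xi. \tag{9}$$

*Step 2: Planned path.* Let $\hat x(0)=x^{[i]}(0)$ and $A=\{1,\dots,i-1\}$. By (A2), $A$ is initially $q$-clear. Execute $\mathsf{Run}(q,A,\sigma,4r_q)$ repeatedly. At each start, take $\sigma_a=+1$ if $\hat x_a\le y^{[i]}_a$, and $\sigma_a=-1$ otherwise. By Lemma IV.2, this continues forever and keeps $\|\hat x-p_j\|\ge r_0$.

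Put $h\triangleq\hat x_a-y_a^{[i]}$, and suppose a run starts with $-7.5r_q\le h\le0$. After time $t$ in this run, the increment of $h$ lies in $[t/2-2r_q,\,3t/2]$. The run lasts between $4r_q$ and $5r_q$, so its total increment lies in $[0,7.5r_q]$. The case $h>0$ is symmetric.

By induction, $|h|\le7.5r_q$ at the ends of all runs, and $\|\hat x-y^{[i]}\|\le9.5r_q$ at all times.

*Step 3: Tracking.* On $[k\xi,(k+1)\xi)$, apply the input
$$u^{[i]}=\big(\hat x((k+1)\xi)-x^{[i]}(k\xi)\big)/\xi .$$
The point $\hat x((k+1)\xi)$ depends on the traffic only up to time $\max\{k-1,0\}\xi$, so Assumption II.1 holds.

Put $\eta\triangleq\varepsilon m^{[i]}/4$. By induction, $\|x^{[i]}-\hat x\|\le\eta\xi$ at the sampling times. Hence $\|u^{[i]}\|\le1+\eta=(1-\varepsilon/4)m^{[i]}$, as (A1) requires. Between samples,
$$\|x^{[i]}-\hat x\|\le(\eta+1+m^{[i]})\xi\le2m^{[i]}\xi .$$

With (8) and (9), the distance from robot $i$ to each present robot $j<i$ is at least $r_0-5m^{[i]}\xi>2\zeta$. Also $\|x^{[i]}-y^{[i]}\|\le9.5r_q+\lambda/50<\lambda$, so robot $i$ stays in $\mathcal X$. ∎

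### E. Proof of Theorem III.3

(i) If $m^{[j]}\ge m^{[i]}$ for some $j<i$, Theorem III.1 with $\varepsilon=0$ and $q=1$ excludes a priority-safe policy for robot $i$. So the speed bounds strictly increase.

Let $N\triangleq2^{q-1}\le n-1$ and $B\triangleq\lfloor(n-1)/N\rfloor$. Then $n\le(B+1)N\le2BN$. Among the indices $1,1+N,\dots,1+BN$, two consecutive ones $i-N$ and $i$ satisfy
$$\ln\big(m^{[i]}/m^{[i-N]}\big)\le\delta/B\le2^q\delta/n .$$
With $\varepsilon=2^q\delta/n$, the $N$ robots preceding $i$ have speed bounds at least $e^{-\varepsilon}m^{[i]}\ge(1-\varepsilon)m^{[i]}$. Theorem III.1 and $\Delta\le\Delta^{[i]}$ give the claim.

(ii) For $j<i$, we have $m^{[j]}\le e^{-\delta/n}m^{[i]}\le(1-\delta/(2n))m^{[i]}$. Also $\Delta^{[i]}\le R\Delta$. Apply Theorem III.2 to each robot with $q=Q$. ∎

### F. Proof of Proposition III.4

The argument is a recursive form of parallel pursuit [9]. Define $v$ and $\kappa$ as in Section IV-B, so that $\kappa\le2\varepsilon$. Put $d_l\triangleq(2b\kappa)^lL$, and let $e(t)$ be the projection of $x^{[i]}(t)$ onto $\mathcal X$.

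Choose a $1/2$-net $u_1,\dots,u_b$ of the unit ball, allowing repetitions. Fix $o\in\mathcal X$ and place $b^q$ markers at
$$o+\sum_{l=0}^{q-1}2d_lu_{p_l},\qquad(p_0,\dots,p_{q-1})\in\{1,\dots,b\}^q.$$
The robots move to the projections of the markers onto $\mathcal X$ and then follow these projections. Projection does not increase speeds or distances to $e$.

Suppose stage $l$ starts at time $t_0$, with the active markers centered at a point $o$ within $d_l$ of $e(t_0)$. This holds for $l=0$. The active markers form $b$ groups with centers $o_p=o+2d_lu_p$. The vectors $h_p\triangleq(o_p-e(t_0))/(2d_l)$ satisfy $\|h_p-u_p\|\le1/2$.

At almost every time, put $\nu\triangleq\dot e/m^{[i]}$ and select the first $p$ with $\|\nu-u_p\|\le1/2$. Move that group with velocity $v(\nu-h_p)$ and the others with velocity $v\nu$. All speeds are at most $v$.

Within time $2bd_l/v$, some group has been selected for a total time $2d_l/v$. At the first such time $t$, its center is $e(t_0)+(1-\varepsilon)(e(t)-e(t_0))$, which is within $d_{l+1}$ of $e(t)$. Keep only that group active. After $q$ stages, a robot is within $d_q\le(4b\varepsilon)^qL$ of $e$.

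For the fleet, take $q=\lfloor\frac12\log_bn\rfloor$. By the pigeonhole principle, some $b^q+1$ robots have speed bounds within a ratio $1+O(n^{-1/2})$. Apply the bound to the one of lowest priority. ∎

## V. Conclusion and future work

In a square with the maximum norm, each doubling of the number of higher-priority robots costs one factor of the speed advantage in clearance, and Algorithm 1 attains this rate for fully actuated robots. For fleets with a bounded speed ratio, priority safety therefore requires quasi-polynomially small robots and update periods. Worst-case guarantees for dense fleets need more than positions and speed bounds from the robots of higher priority.

We have not determined the constant in the fleet exponent, which lies between $1/4$ and $1$. The exact exponents in higher dimensions and in the Euclidean norm also remain open.

## References

[1] Z. Yuan and M. Zhu, "Distributed safe learning and planning for multi-robot systems," arXiv:2207.07824, 2022.

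[2] M. Erdmann and T. Lozano-Pérez, "On multiple moving objects," *Algorithmica*, vol. 2, 1987.

[3] M. Čáp, P. Novák, A. Kleiner, and M. Selecký, "Prioritized planning algorithms for trajectory coordination of multiple mobile robots," arXiv:1409.2399, 2014.

[4] H. Ma, D. Harabor, P. J. Stuckey, J. Li, and S. Koenig, "Searching with consistent prioritization for multi-agent path finding," in *Proc. AAAI*, 2019.

[5] F. L. Chernous'ko, "A problem of evasion from many pursuers," *Journal of Applied Mathematics and Mechanics*, vol. 40, 1976.

[6] M. Abrahamsen, J. Holm, E. Rotenberg, and C. Wulff-Nilsen, "Escaping an infinitude of lions," arXiv:2012.11181, 2020.

[7] P. Balister, B. Bollobás, B. Narayanan, and A. Shaw, "Catching a fast robber on the grid," *Journal of Combinatorial Theory, Series A*, vol. 152, pp. 341–352, 2017.

[8] B. Gillott, "A covering pursuit game," arXiv:2504.14265, 2025.

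[9] B. N. Pshenichnyi, "Simple pursuit by several objects," *Cybernetics*, vol. 12, 1976.
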